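# The exact trade-off between regret and decision time under drift and dependence, with application to A/B tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best compromise between the regret of an adaptive test and its decision time is known for iid rewards. We determine it when the reward distributions follow an unknown stationary ergodic process, and the decision must remain $\delta$-correct under every drift that preserves the best arm. Carryover effects and recurring units are allowed. One algorithm, with a single parameter, traces the whole asymptotic frontier on all instances. It uses no model of the dependence, and no mixing condition is needed.

For additive effects, the frontier is given by the capacity–cost function of a channel with feedback. Unlike in the iid case, allocations fixed in advance can lose an arbitrarily large factor, even when they are tuned to the instance.

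## Introduction

An A/B test has two costs: the time it takes, and the regret of sending users to inferior versions. Degenne, Nedelec, Calauzènes and Perchet [1] asked how small the two can be made together. They showed that inflating the exploration term of UCB trades one for the other. For iid rewards in an exponential family, Qin and Russo [11] have since found the best possible trade-off.

Real traffic is not iid. The population changes over time, shocks persist, users come back, and a treatment may affect later periods. The paper [1] treats returning users. It closes with a warning that bandit algorithms may fail when arrival times are correlated with the data, and suggests that this correlation would have to be modelled.

We show that no such model is needed. We give an algorithm whose decision is valid for every sequence of reward distributions with a fixed best arm. When that sequence is stationary and ergodic, its regret and decision time match, to first order, those of the best valid algorithm designed with full knowledge of the process.

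### Regret vs Best-Arm Identification without the iid assumption

*Framework.* Unit $u=1,2,\dots$ arrives at time $u$ and receives an arm $A_u\in[K]$. Its outcome is a vector $Y_u=(Y_{u,s})_{s\in D}$ with entries in $\overline{\mathbb R}=[-\infty,\infty]$, where $0\in D\subseteq\mathbb N$. The entry $Y_{u,s}$ is observed at the end of step $u+s$, and $Y_{u,0}$ is called the *reward*. The usual bandit has $D=\{0\}$, and the recurring units of [1] have $D=\mathbb N$.

An outcome may also depend on the $m\ge0$ previous arms. The arms before time 1 are fixed and known. A *state* $\nu$ assigns a law $\nu^w$ on $\overline{\mathbb R}^D$ to each window $w\in[K]^{m+1}$. We write $\nu^a$ for the constant window $(a,\dots,a)$. Nature fixes states $\nu_1,\nu_2,\dots$ in advance, and $Y_u$ is a fresh draw from $\nu_u^{(A_{u-m},\dots,A_u)}$.

A *model* consists of a compact metric space $\Theta$, a continuous label $a^*:\Theta\to[K]$, and nonempty sets of states $\mathcal S_\theta$. We assume:

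- **(M1)** The set $\{(\theta,\nu):\nu\in\mathcal S_\theta\}$ is compact, with the weak topology on states.
- **(M2)** For some continuous $\psi:\overline{\mathbb R}\to[-1,1]$, every $\theta$ and $\nu\in\mathcal S_\theta$ have a nonnegative *margin*
$$g_\theta(\nu)=\mathbb E_{\nu^{a^*(\theta)}}\psi(\text{reward})-\max_{j\ne a^*(\theta)}\mathbb E_{\nu^j}\psi(\text{reward}).$$

The two main examples are the following.

- **Bounded outcomes.** Here $\Theta=[K]$. The set $\mathcal S_a$ contains all states on $[0,1]^D$ (or on $\{0,1\}^D$) in which $\nu^a$ has the largest mean among $\nu^1,\dots,\nu^K$ in each coordinate. Baselines and effect sizes may vary arbitrarily. Take $\psi(y)=y$ on $[0,1]$.
- **Additive effects.** Here $Y_{u,s}=\mu(A_{u-m},\dots,A_u)+Z_{u,s}$, where $\mu$ takes values in $[0,1]$. The parameter is $\theta=(a,\mu)$, with $a$ maximizing $\mu(a,\dots,a)$. States are families of Dirac masses indexed by $Z_u\in\overline{\mathbb R}^D$, so the noise is arbitrary. Take $\psi(y)=y/(1+|y|)$.

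*Objective.* An algorithm stops at a time $\tau$ and returns an arm. It is **$\delta$-correct** if, for every $\theta$ and every sequence of states in $\mathcal S_\theta$, it returns an arm other than $a^*(\theta)$ with probability at most $\delta$. In particular, it controls false positives when arms are tied. Put $\mathrm{Alt}(a)=\{\theta:a^*(\theta)\ne a\}$.

An **instance** is a parameter $\theta$, labelled 1 without loss of generality, with a stationary ergodic law $P$ on sequences in $\mathcal S_\theta$. We require two regularity conditions under $P$:

- The rewards under constant windows, and $1/g_\theta(\nu_1)$, have finite moments of all orders.
- The gaps $\Delta_j$ between the mean rewards of the constant windows $1$ and $j\neq1$ lie in $(0,1]$.

These conditions concern a single unit and do not restrict the dependence. For additive effects, they hold if the best arm is unique and $Z_{1,0}$ is sub-Gaussian.

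The regret is $R(\tau)=\sum_{u\le\tau}\Delta_{A_u}$, with $\Delta_1=0$. A pair $(t,r)\in(0,\infty)^2$ is **achievable** on an instance if some family of $\delta$-correct algorithms, possibly tailored to that instance, satisfies
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le t,\qquad \limsup_{\delta\to0}\frac{\mathbb E R(\tau)}{\log(1/\delta)}\le r .$$

### Literature review

*Regret minimization.* Exact constants are classical for iid rewards [2] and for parametrized controlled Markov chains [3]. Semiparametric bandits allow an adversarial common shift, with guarantees on regret and identification that are stated up to constant or logarithmic factors [4, 5]. For geometrically mixing noise, the bounds of [6] grow with the mixing time.

*Best arm identification.* The optimal iid decision time goes back to Chernoff [7] and to Garivier and Kaufmann [8]. Degenne and Serré [9], building on work of Ram and Ramdas, determine it in general dominated iid models. Their constant is a supremum over block designs, as ours is. They also prove that adaptive sampling cannot beat fixed designs, which fails under dependence (Theorem 5). Identification with shifting means is studied in [10].

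*A/B testing.* After [1], the iid frontier was found in [11], and identification with minimal regret was studied in [12]. The results closest to ours are [9] and [11], and both assume iid rewards.

We borrow several ideas. These are the duality between evidence and relative entropy [13], testing by betting on the assignments [14], and the use of a no-regret learner to select experiments [15]. Our learner is a variant of Exp3 [16]. Directed information is due to Massey [17]. Its roles in hypothesis testing and in compound channels are developed in [18, 19].

## 1 The Frontier between Regret and Decision Time

Recall the answer for iid Bernoulli arms with means $\mu_a$. If the regret per step is at most $\beta$, evidence accumulates at best at the rate [8, 11]
$$\max_{w:\ \sum_a w_a\Delta_a\le\beta}\ \ \inf_{\lambda:\ \max_{j\ne1}\lambda_j\ge\lambda_1}\ \sum_a w_a\,\mathrm{kl}(\mu_a,\lambda_a),\tag{1}$$
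where $w$ ranges over allocation proportions. Under dependence, proportions must be replaced by whole experiments.

A **design** $\pi$ of length $n$ is a randomized adaptive rule for choosing $A=(A_1,\dots,A_n)$. It discards the outcomes of its first $m$ units. Its data $X=(A,Y)$ consist of the arms and of the $Y_{u,s}$ with $u>m$ and $u+s\le n$. They are therefore unaffected by what was played earlier.

Let $\pi(\mathbf a\|y)$ be the product of the $n$ conditional probabilities with which $\pi$ chooses $\mathbf a\in[K]^n$ on observations $y$. For a law $Q$ of the states, let $Q^\pi$ be the law of $X$. On a given instance, define
$$R(\pi)=\mathbb E\sum_{u\le n}\Delta_{A_u},\qquad I_\theta(\pi)=\inf_{Q\text{ on }\mathcal S_\theta^n}\mathrm{KL}(P^\pi\|Q^\pi),\qquad I(\pi)=\inf_{\theta\in\mathrm{Alt}(1)}I_\theta(\pi),$$
and
$$C(\beta)=\sup\Big\{\frac{I(\pi)}n:\ n\ge1,\ \pi\text{ has length }n,\ R(\pi)\le\beta n\Big\}.$$

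The algorithm never computes $C$. It is built from two kinds of tests.

*Certificates.* For states $\boldsymbol\nu=(\nu_1,\dots,\nu_n)$, let $\boldsymbol\nu(dy|\mathbf a)$ be the law of $Y$ under the fixed allocation $\mathbf a$. For a continuous function $f$ of $X$, put
$$\Phi_\theta(f)=\log\max_{\boldsymbol\nu\in\mathcal S_\theta^n}\sum_{\mathbf a}\int e^{f(\mathbf a,y)}\,\boldsymbol\nu(dy|\mathbf a).$$
Call $f(X)-\log\pi(A\|Y)$ the *score* of $f$. Under $\boldsymbol\nu$, the data have law $\pi(\mathbf a\|y)\boldsymbol\nu(dy|\mathbf a)$. Hence, for every design and every $\boldsymbol\nu\in\mathcal S_\theta^n$,
$$\mathbb E_{\boldsymbol\nu}\exp\big(f(X)-\log\pi(A\|Y)\big)\le e^{\Phi_\theta(f)}.\tag{2}$$

For each $n$, fix a countable uniformly dense set of continuous functions of $X$. Call a design *simple* if its conditional probabilities are positive rationals that depend on the observations only through a finite rational grid. A **certificate for arm $a$** is a triple $(\pi,F,p)$ in which:

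- $\pi$ is a simple design, and $p\in(0,1)$ is rational;
- $F$ is a finite subset of the dense set, with $\min_{f\in F}\Phi_\theta(f)\le0$ for every $\theta\in\mathrm{Alt}(a)$.

To *run* it, repeat $\pi$ afresh on successive blocks. After each block, with probability $p$, insert one idle step playing $a$. Its *evidence* is the minimum over $f\in F$ of the total score of the completed blocks. There are countably many certificates, and we fix an enumeration for each arm.

*Probes.* A probe draws an arm uniformly, plays it $m+1$ times, and records $\psi$ of the last reward. After a series of probes, $S_a$ denotes the sum of the values recorded for arm $a$.

> **Algorithm $\mathrm{CERT}_\beta$.** Input: $\beta\in(0,1]$ and $\delta\in(0,1)$.
>
> For $i=0,1,\dots$, run the following stage with $L=2^i(3+\log\frac1\delta)$, $h=\lceil\sqrt L\rceil$, $h_0=\lceil\beta h\rceil$, $\ell=(m+1)h$ and $M=\lceil\log L\rceil$.
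>
> 1. **Pilot.** Play each arm $a$ for $m+h$ steps, and let $\hat\mu_a$ average the last $h$ rewards. Make $h_0$ probes and let $\hat a$ maximize $S_a$. Set $\hat\Delta_a=|\hat\mu_{\hat a}-\hat\mu_a|$.
> 2. **Experts.** Each of $M$ experts can play a round of $\ell$ steps, using $\hat a$ on all spare steps.
>    - Expert 0 makes $h_0$ new probes. Its gain is $x=(S_{\hat a}-\max_{j\ne\hat a}S_j)_+^2/(4h_0)$.
>    - The others run the first $M-1$ certificates for $\hat a$ of length at most $M$. A block is started as long as it fits in the round and the sum of $\hat\Delta_{A_u}$ over the round so far is at most $\beta\ell$. The gain $x$ is the evidence, clipped to $[0,Mh]$.
> 3. **Rounds.** For at most $\bar N=\lceil L^{0.6}\rceil$ rounds, draw expert $k$ with probability $q_k=(1-1/M)w_k+1/M^2$. The probability vector $w$ is proportional to $\exp(L^{-0.8}\sum_{\text{past rounds}}\hat x_k)$. Here $\hat x_k=x/q_k$ for the drawn expert and $\hat x_k=0$ for the others.
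> 4. **Decision.** Return $\hat a$ once the sum of $x-\log2$ over the rounds of the stage reaches $L$.

**Theorem 1.** *In every model, $\mathrm{CERT}_\beta$ is $\delta$-correct. On every instance, $C(\beta)>0$ and*
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le\frac1{C(\beta)},\qquad \limsup_{\delta\to0}\frac{\mathbb ER(\tau)}{\log(1/\delta)}\le\frac\beta{C(\beta)} .$$
*Moreover, a pair $(t,r)$ is achievable if and only if*
$$t\,C(r/t)\ge1 .$$
*Every achievable pair is thus achieved by $\mathrm{CERT}_\beta$ with $\beta=\min\{r/t,1\}$.*

The parameter $\beta$ is the average loss per user that the experimenter accepts. The choice $\beta=1$ minimizes the decision time. Lowering $\beta$ trades time for regret.

The lower bound also holds for algorithms that are only required to be correct under $P$ and under stationary, finitely dependent states (Appendix B.2). So once dependence of unknown range is admitted, protection against arbitrary drift has no further first-order cost.

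### 1.1 How can one be optimal without a model of the dependence? A proof sketch

Inequality (2) holds for each fixed sequence of states. Evidence can therefore be added across rounds, however the states are related, and this gives correctness.

The usual route to optimality is to estimate the instance and then play its best design. Here the ergodic theorem gives no uniform rate, so a design that looked good on past data may fail later. Instead, we reward each design with the valid evidence it actually produces. An adversarial bandit algorithm does nearly as well as any fixed certificate. A minimax argument shows that some fixed certificate produces evidence at a rate close to $C(\beta)$.

The iid lower bound relies on Wald's identity, which is unavailable: a test might stop early precisely when conditions are favourable. We embed the test in a much longer window and fill the time after its decision with a nearly optimal certificate. If the test were too fast, the resulting fixed-length design would contradict the definition of $C$.

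## 2 Applications to A/B tests

### 2.1 Additive effects

Let $H(\pi)=\mathbb E[-\log\pi(A\|Y)]$ be the entropy that a design injects through its coins.

**Corollary 2.** *For additive effects and $\theta=(a,\lambda)$, let $V_{u,s}=Y_{u,s}-\lambda(A_{u-m},\dots,A_u)$. Then*
$$I_\theta(\pi)=H(\pi)-H(A\mid V).$$

This is the directed information across the channel $V=Z+(\mu-\lambda)(A)$. Thus $C$ is the capacity–cost formula, with feedback, of the compound channel indexed by the alternatives $\lambda$. The arms are the inputs, regret is the input cost, and carryover is intersymbol interference.

### 2.2 Independent units

**Corollary 3.** *Let $m=0$ and $D=\{0\}$, and let $P_a$ be the marginal reward law of arm $a$. Then*
$$C(\beta)\ge\sup_{w:\ \sum_a w_a\Delta_a\le\beta}\ \inf_{\theta\in\mathrm{Alt}(1)}\ \inf_{\bar\nu}\ \sum_aw_a\,\mathrm{KL}(P_a\|\bar\nu^a),$$
*where $\bar\nu$ ranges over mixtures of states in $\mathcal S_\theta$. Equality holds when the states are iid.*

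For given marginals, dependence therefore never worsens the frontier. For binary outcomes, the right-hand side is exactly (1). So the iid frontier is guaranteed under any ergodic dependence.

Let $J(w,d)$ be the mutual information between $B\sim\mathrm{Bernoulli}(w)$ and $dB+\xi$, with $\xi$ an independent standard Gaussian. For two arms with additive effects, gap $\Delta$ and iid $\mathcal N(0,\sigma^2)$ noise, the two corollaries give
$$C(w\Delta)=J(w,\Delta/\sigma),\qquad 0<w\le1/2 .$$
An algorithm that may trust the iid Gaussian model attains the rate $w(1-w)\Delta^2/(2\sigma^2)$. This is strictly larger, but the ratio tends to 1 as $\Delta/\sigma\to0$.

### 2.3 Autocorrelated noise

**Corollary 4.** *Take two arms with additive effects, $m=0$ and $D=\{0\}$. Let $Z_u=\varphi Z_{u-1}+\sigma\xi_u$ be a stationary Gaussian autoregression with $0\le\varphi<1$. For $0<w\le1/2$,*
$$\lim_{\Delta\to0}\frac{C(w\Delta)}{\Delta^2}=\frac{G(w)}{2\sigma^2},\qquad G(w)=(1+\varphi^2)w-(1-\varphi)^2w^2 .$$

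On this limiting frontier, the regret of the fastest test exceeds the infimum of the regret by the factor $2(1+\varphi^2)/(1+\varphi)^2$. At $\varphi=0$, this is the factor 2 between Explore-Then-Commit and UCB discussed in [1]. As $\varphi\to1$ it tends to 1, and the conflict between the two objectives disappears.

### 2.4 The value of feedback

Call an algorithm *open-loop* if its sequence of arms is drawn independently of the outcomes. Its stopping rule is unrestricted.

**Theorem 5.** *For every $\kappa>0$, there is a two-armed instance with additive effects, $m=0$ and $D=\{0\}$, on which every $\delta$-correct open-loop family satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\ge\frac{\kappa}{C(1)} .$$
*This holds even if the family is tailored to the instance.*

With iid rewards, adaptive sampling serves only to learn the right allocation. Under dependence, it remains useful when the instance is known.

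## 3 Conclusion

We determined the frontier between regret and decision time in stationary ergodic environments. One algorithm attains it while remaining valid under drift.

The result has three limits. Optimality is first order in $\log(1/\delta)$, with no rate. The enumeration of certificates is not a practical procedure. Finally, the best arm must not change, and carryover must have a known finite range. Efficient versions for restricted classes of certificates are a natural next step.

## References

1. R. Degenne, T. Nedelec, C. Calauzènes, V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. AISTATS, 2019.
2. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
3. T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
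4. A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
5. S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. COLT, 2025.
6. B. Abélès, E. Clerico, H. Flynn, G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017.
7. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
8. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
9. R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
10. L. Zierahn, W. Koolen, S. Agrawal, C. Katsimerou, D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488.
11. C. Qin, D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
12. J. Yang, V. Tan, T. Jin. Best arm identification with minimal regret. *JMLR*, 2026.
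13. P. Grünwald, R. de Heide, W. Koolen. Safe testing. *JRSS B*, 2024.
14. B. Duan, A. Ramdas, L. Wasserman. Interactive rank testing by betting. CLeaR, 2022.
15. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
16. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
17. J. Massey. Causality, feedback and directed information. ISITA, 1990.
18. H. Permuter, Y.-H. Kim, T. Weissman. Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Trans. Inf. Theory*, 2011.
19. B. Shrader, H. Permuter. Feedback capacity of the compound channel. *IEEE Trans. Inf. Theory*, 2009.
20. K. Petersen. *Ergodic Theory*. Cambridge, 1983.
21. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
22. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

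## Appendix A. Duality and Concentration

Attach to each unit an independent seed. It generates the unit's outcome under every window, and the coins that any design or probe would use at that step. Idle steps and draws of experts use further independent coins. What a block or an expert would produce from a given time is then defined, whether or not it is played.

**Lemma 6.** *For every design, $I_\theta(\pi)=H(\pi)+\sup_f\{\mathbb Ef(X)-\Phi_\theta(f)\}$, where $f$ ranges over continuous functions.*

*Proof.* For $Q$ on $\mathcal S_\theta^n$, define the finite measure $\bar Q(\mathbf a,dy)=\int\boldsymbol\nu(dy|\mathbf a)\,Q(d\boldsymbol\nu)$. Define $\bar P$ in the same way. Then $Q^\pi=\pi\bar Q$ and $P^\pi=\pi\bar P$. The quantity $H(\pi)=\int-\pi\log\pi\,d\bar P$ is finite, so
$$\mathrm{KL}(P^\pi\|Q^\pi)=H(\pi)+\int\log\frac{dP^\pi}{d\bar Q}\,dP^\pi=H(\pi)+\sup_f\Big\{\mathbb Ef+1-\int e^f d\bar Q\Big\}.$$
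The second equality is the Donsker–Varadhan formula on a compact metric space. All three expressions are infinite if absolute continuity fails.

The term in braces is concave and continuous in $f$. It is affine and weakly continuous in $Q$, which ranges over a compact convex set. Sion's minimax theorem gives
$$I_\theta(\pi)=H(\pi)+\sup_f\{\mathbb Ef+1-e^{\Phi_\theta(f)}\}.$$
Optimizing over constants added to $f$ completes the proof. ∎

**Lemma 7.**

*(i) $C$ is nonnegative, nondecreasing and concave.*

*(ii) Let $\beta,\varepsilon>0$ and $\gamma<C(\beta)$. There is a certificate $(\pi,F,p)$ for arm 1, of some length $n$, such that*
$$H(\pi)+\min_{f\in F}\mathbb Ef>\gamma(n+p),\qquad R(\pi)\le(1+\varepsilon)\beta(n+p).$$

*Proof.* (i) Run $\pi$ and then $\pi'$ afresh. Regrets add, by stationarity. Suppose $\Phi_\theta(f)=\Phi_\theta(f')=0$. By (2), the exponential of the sum of the two scores has mean at most 1 under any sequence in $\mathcal S_\theta$. The Donsker–Varadhan inequality and Lemma 6 then give $I_\theta(\pi\pi')\ge I_\theta(\pi)+I_\theta(\pi')$. Hence $I$ is superadditive, and time sharing gives concavity. The other two properties are immediate.

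(ii) Choose $\pi_0$ with $I(\pi_0)>\gamma n$ and $R(\pi_0)\le\beta n$. The map $\Phi_\theta$ is 1-Lipschitz in the uniform norm. So by Lemma 6, each $\theta\in\mathrm{Alt}(1)$ has an $f$ in the dense set with $\Phi_\theta(f)<0$ and $H(\pi_0)+\mathbb Ef>\gamma n$.

By (M1), $\theta\mapsto\Phi_\theta(f)$ is upper semicontinuous. The sets $\{\theta:\Phi_\theta(f)<0\}$ are therefore open, and finitely many cover the compact set $\mathrm{Alt}(1)$. This defines $F$.

Now approximate the conditional probabilities of $\pi_0$, in $\bar P$-measure, by those of simple designs $\pi$. By bounded convergence, $H(\pi)$, $R(\pi)$ and each $\int f\pi\,d\bar P$ converge to their values at $\pi_0$. Take $\pi$ close enough and $p$ small enough. ∎

**Lemma 8.** *Run a certificate $(\pi,F,p)$ of length $n$ forever, and let $\zeta$ be a bounded function of the data of a block. Almost surely, the first $j$ blocks occupy $j(n+p)+o(j)$ steps, and the sum of $\zeta$ over them is $j\,\mathbb E_{P^\pi}\zeta+o(j)$.*

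*Proof.* The first claim is the strong law. For the second, note that the starting times form a renewal process with gaps $n$ and $n+1$. Its stationary version is a function of a finite, irreducible, aperiodic Markov chain, so it is mixing.

The product of an ergodic system with a mixing system is ergodic [20, §2.6]. Hence the states, the seeds and this renewal process are jointly ergodic. Let $\zeta_u$ be the value of $\zeta$ for a block started at $u$. Apply Birkhoff's theorem to $\zeta_u\mathbf 1\{u\text{ is a starting time}\}$, whose two factors are independent. Finally, condition on a start at time 1, an event of positive probability. ∎

This lemma applies to regrets and to scores, which are bounded for simple designs.

**Lemma 9.** *Make $h_0$ probes from a deterministic time. For each $k\ge1$ there is a constant $c_k$, independent of $L$, such that*
$$\mathbb P\Big(S_1-\max_{j\ne1}S_j\le h_0/z\Big)\le c_kz^{-k}\qquad\text{for }0<z\le L^{0.1}.$$

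*Proof.* Let $\bar g$ be the average margin of the recorded units. Given the states, $S_1-S_j$ is a sum of $h_0$ independent terms in $[-1,1]$, with total mean at least $h_0\bar g/K$.

If $\bar g\ge2K/z$, Hoeffding's inequality bounds the conditional probability by $Ke^{-h_0/(2z^2)}\le Ke^{-\beta z^3/2}$. By the inequalities of Markov and Jensen, $\mathbb P(\bar g<2K/z)\le(2K/z)^k\,\mathbb E\,g_\theta(\nu_1)^{-k}$. ∎

## Appendix B. $\mathrm{CERT}_\beta$ and the lower bound: proofs

### B.1 Correctness

Fix $\theta$ and a sequence in $\mathcal S_\theta$. Consider a stage whose pilot gives $\hat a\ne a^*(\theta)$. We show that every expert satisfies $\mathbb E[e^x\mid\text{past}]\le2$.

For a certificate, pick $f\in F$ with $\Phi_\theta(f)\le0$. By (2), the exponential of its total score is a supermartingale over blocks. The number of blocks is a bounded stopping time, so $\mathbb E\,e^{\text{evidence}}\le1$. Also, $e^x\le1+e^{\text{evidence}}$.

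For expert 0, the terms of $S_{\hat a}-S_{a^*(\theta)}$ are independent, lie in $[-1,1]$, and have nonpositive means by (M2). Hoeffding's inequality gives $\mathbb P(x>y)\le e^{-2y}$ for $y\ge0$. Hence $\mathbb Ee^x\le2$.

The product of $e^x/2$ over rounds is thus a nonnegative supermartingale. By Ville's inequality, it reaches $e^L$ with probability at most $e^{-L}$. The sum of these probabilities over stages is at most $2e^{-3}\delta\le\delta$. ∎

### B.2 Lower bound

Let $(t,r)$ be achievable, and put $\beta=r/t$ and $L=\log(1/\delta)$. We may assume $C(\beta)<\infty$. By Lemma 7(i), $C$ is then finite and continuous on $(0,\infty)$. Fix $\Lambda,\varepsilon>0$ and $\gamma<C(\beta)$, and take the certificate of Lemma 7(ii). Put
$$N=\lceil\Lambda L\rceil,\qquad T=\min\{\tau,N\},\qquad s=N-\mathbb ET .$$

*A design built from the algorithm.* Define $\pi$ as follows.

1. Play the $m$ pre-experiment arms, and number the following steps $1,2,\dots$
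2. Draw a block schedule for the certificate on $[1,N]$.
3. Follow the algorithm up to time $T$.
4. Execute the scheduled blocks contained in $(T,N]$, and play arm 1 at all other steps.
5. Continue with arm 1 up to the total length $n'=\max\{m+N,\lceil tL+s\rceil\}$.

Since $\mathbb ET\le tL+o(L)$, we have $n'=tL+s+o(L)$.

Consider the certificate run on the whole schedule. By Lemma 8 and boundedness, its cumulative scores and regret deviate from linear functions of time by $o(N)$. This holds uniformly on $[1,N]$ and in $L^1$, so we may subtract the values at $T$ from those at $N$. The evidence $W$ of the executed blocks therefore satisfies $\mathbb EW\ge\gamma s-o(L)$. In the same way, for small $\delta$,
$$R(\pi)\le rL+(1+\varepsilon)\beta s+o(L)\le(1+2\varepsilon)\beta n' .$$
By the definition of $C$,
$$I(\pi)\le\big(tL+s+o(L)\big)\,C\big((1+2\varepsilon)\beta\big).\tag{3}$$

*The information of this design.* Let $\mathcal G$ be the event that the algorithm returns arm 1 by time $N$. Put $U=(1+\mathbf 1_{\mathcal G}/\delta)/2$.

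Take $\theta\in\mathrm{Alt}(1)$ and any $Q$ on $\mathcal S_\theta^{n'}$. Correctness gives $\mathbb E_QU\le1$. By (2), $e^W$ has conditional mean at most 1 given the states, the schedule and the run up to $T$. Hence $\mathbb E_Q[Ue^W]\le1$.

The private coins of a design have the same conditional law given $X$ in every environment, so including them leaves the relative entropy unchanged. The Donsker–Varadhan inequality therefore gives
$$I(\pi)\ge\mathbb E\log U+\mathbb EW\ge\mathbb P(\mathcal G)L-\log2+\gamma s-o(L).\tag{4}$$

Markov's inequality gives $\mathbb P(\mathcal G)\ge1-t/\Lambda-o(1)$. Combining (3) and (4) with $s\le N$,
$$1-\frac t\Lambda\le t\,C\big((1+2\varepsilon)\beta\big)+\Lambda\Big(C\big((1+2\varepsilon)\beta\big)-\gamma\Big).$$
Let $\varepsilon\to0$ and $\gamma\to C(\beta)$, and then let $\Lambda\to\infty$. This gives $t\,C(r/t)\ge1$. ∎

*Finitely dependent environments suffice.* Given $Q$ on $\mathcal S_\theta^N$, mark each integer independently with probability $1/N$. Start an independent sample of $Q$ at each mark that has no other mark within distance $N-1$. Use a fixed state of $\mathcal S_\theta$ elsewhere.

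This sequence is stationary and finitely dependent. A sample starts at time 1 with probability at least $1/(8N)$. Correctness under this sequence gives $\mathbb P_Q(\mathcal G)\le8N\delta$. Replacing $\delta$ by $8N\delta$ in $U$ changes (4) by $o(L)$.

### B.3 Upper bound

Consider one stage with large $L$, continued hypothetically for all $\bar N$ rounds. Let $x_{j,k}$ be the gain that expert $k$ would obtain in round $j$, and let $x_j$ be the realized gain. Rounds start at deterministic times, and the table $(x_{j,k})$ does not depend on which experts are drawn.

**Step 1: competing with every expert.** The estimates $\hat x_{j,k}$ lie in $[0,b]$, with $b=M^3h$. The exponential weights bound [21, Theorem 2.2] gives, for all $k$ and $N\le\bar N$,
$$\sum_{j\le N}\langle w_j,\hat x_j\rangle\ge\sum_{j\le N}\hat x_{j,k}-L^{0.8}\log M-\frac{\bar Nb^2}{8L^{0.8}}\ge\sum_{j\le N}\hat x_{j,k}-L^{0.9}.$$
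Also, $x_j=\langle q_j,\hat x_j\rangle\ge(1-1/M)\langle w_j,\hat x_j\rangle$.

Given the table, $\sum_{j\le N}(\hat x_{j,k}-x_{j,k})$ is a martingale. By the maximal Azuma–Hoeffding inequality, these $M$ martingales all stay above $-L^{0.9}$, except with probability $M\exp(-2L^{1.8}/(\bar Nb^2))\le e^{-L^{0.1}}$. Outside that event, the stage has stopped by round $N$ whenever some expert $k$ satisfies
$$\sum_{j\le N}x_{j,k}\ge L':=\frac{L+3L^{0.9}}{1-1/M}=(1+o(1))L.\tag{5}$$

**Step 2: uniform integrability.** By Lemma 9 with $z=L^{0.1}$, the probability that $\hat a\ne1$ decays faster than any power of $L$.

For $N\le\bar N$, put $z^2=Nh_0/(8L')$. Then $z^2$ is of order $N/h$, and $z\le L^{0.1}$. Suppose that $\hat a=1$, and that the probes of expert 0 satisfy $S_1-\max_{j\ne1}S_j>h_0/z$ in at least half of the first $N$ rounds. Its total gain is then at least $(N/2)\,h_0/(4z^2)=L'$.

By Lemma 9 and Markov's inequality, the condition on the probes fails with probability at most $2c_kz^{-k}$. Since $h/\bar N$ is of order $L^{-0.1}$, the other two failure probabilities can be absorbed. For every $k$ we obtain
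$$\mathbb P(\text{no decision by round }N)\le c'_k\,(h/N)^k,\qquad N\le\bar N .$$
So the duration of a stage, divided by $L$, has a bounded second moment. Moreover, a stage ends without a decision with probability $O(L^{-4})$.

Stages start at deterministic times, so these bounds apply to each of them by stationarity. The stage following one with parameter $L$ lasts $O(L^{1.1})$ steps. It therefore contributes $O(L^{-0.9})$ to $(\mathbb E\tau^2)^{1/2}$, and these contributions are summable.

Hence $\tau/\log(1/\delta)$ has a bounded second moment as $\delta\to0$. Since $R(\tau)\le\tau$, some pair $(t,t)$ is achievable. Section B.2 then gives $C(1)>0$, and concavity gives $C(\beta)\ge\beta C(1)>0$.

**Step 3: decision time.** Consider the first stage, where $L=3+\log(1/\delta)$. Fix $0<\gamma<C(\beta)$ and $0<\varepsilon<1/4$. For large $L$, the certificate of Lemma 7(ii) is one of the experts for arm 1. Call it $k$.

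By stationarity and the ergodic theorem, each $\hat\mu_a$ converges in probability to the mean reward of arm $a$. So with probability tending to one,
$$\hat a=1\qquad\text{and}\qquad \frac{\Delta_a}{1+\varepsilon}\le\hat\Delta_a\le(1+\varepsilon)\Delta_a\quad\text{for all }a.\tag{6}$$

Note that $(1+\varepsilon)^2(1-3\varepsilon)<1$. By (6) and Lemma 8, in any given round, with probability $1-o(1)$:

- the certificate completes at least $(1-3\varepsilon)\ell/(n+p)$ blocks within its limits on time and regret;
- its evidence exceeds $\gamma(n+p)$ per completed block.

Thus $x_{j,k}\ge(1-3\varepsilon)\gamma\ell$ with probability $1-o(1)$, uniformly in $j$ by stationarity. Clipping does not affect this bound, because $M\to\infty$.

Take $N=\lceil L/((1-4\varepsilon)\gamma\ell)\rceil$, which is below $\bar N$ for large $L$. By Markov's inequality, the fraction of the first $N$ rounds in which the bound fails tends to zero in probability. Hence (5) holds with probability tending to one, and then
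$$\tau\le\frac{L}{(1-4\varepsilon)\gamma}+O(h).$$
Step 2 turns this into a bound on $\mathbb E\tau$, up to $o(L)$. Letting $\varepsilon\to0$ and $\gamma\to C(\beta)$ proves the bound on the decision time.

**Step 4: regret.** On the event (6), each round has regret at most
$$(1+\varepsilon)\beta\ell+M+m+1\le(1+2\varepsilon)\beta\ell .$$
The pilot has regret $O(h)$. So $R(\tau)\le(1+2\varepsilon)\beta\tau+O(h)$ with probability tending to one. On the remaining event, use $R(\tau)\le\tau$ and Step 2. This gives $\mathbb ER(\tau)\le(1+2\varepsilon)\beta\,\mathbb E\tau+o(L)$, which proves the regret bound.

Finally, suppose $t\,C(r/t)\ge1$ and take $\beta=\min\{r/t,1\}$. Since all gaps are at most 1, we have $C(\beta)=C(r/t)$. Hence $1/C(\beta)\le t$ and $\beta/C(\beta)\le r$. This completes the proof of Theorem 1. ∎

## Appendix C. Applications: proofs

We use one fact from [22]. Let $B$ be a random vector with finitely many values, and let $Z\sim\mathcal N(0,\Sigma)$ be independent of it. The mutual information $I(B;Z-dB)$ is nondecreasing in $d\ge0$. It is at most $\frac{d^2}2\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}B)$, and it equals this bound up to $o(d^2)$ as $d\to0$.

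**Proof of Corollary 2.** A law on $\mathcal S_\theta^n$ amounts to a law $Q$ of the noise. Under it, $(A,V)$ has law $Q(dv)\,\pi(\mathbf a\|v+\lambda(\mathbf a))$. Let $P_V$ be the true law of $V$. The chain rule gives
$$\mathrm{KL}(P^\pi\|Q^\pi)=\mathrm{KL}(P_V\|Q)+\mathbb E\log\frac{\mathbb P(A\mid V)}{\pi(A\|Y)} .$$
The last term is $H(\pi)-H(A\mid V)$, and the first vanishes at $Q=P_V$. ∎

With two arms and $m=0$, write $B_u=\mathbf 1\{A_u=2\}$. Up to an additive constant, $V=Z-dB$ with $d=\Delta+\lambda_2-\lambda_1\ge\Delta$. Equality holds for tied alternatives. For open-loop designs, $H(\pi)=H(A)$, so $I_\theta(\pi)=I(B;Z-dB)$.

**Proof of Corollary 3.** Designs of length one give the inequality. Now suppose that the states are iid. Let $Q$ be a product law whose one-step mixture is $\bar\nu$. For any design, the chain rule gives
$$\mathrm{KL}(P^\pi\|Q^\pi)=n\sum_aw_a\mathrm{KL}(P_a\|\bar\nu^a),$$
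where $nw_a$ is the expected number of pulls of arm $a$. This proves equality.

The Gaussian formula follows because $J$ is nondecreasing in $d$, and is concave in $w$ and symmetric about $w=1/2$. The strict comparison follows from $J(w,d)\le\frac12\log(1+w(1-w)d^2)$. ∎

**Proof of Corollary 4.** Let $\Sigma$ be the covariance of $(Z_1,\dots,Z_n)$. For any design, put $w'=\frac1n\mathbb E\sum_uB_u$ and $v_u=B_u-w'$. Then
$$\sigma^2v^\top\Sigma^{-1}v=(1-\varphi^2)v_1^2+\sum_{u\ge2}(v_u-\varphi v_{u-1})^2 .$$
Expanding the squares gives, with an absolute constant in the error term,
$$\sigma^2\,\mathbb E\,v^\top\Sigma^{-1}v=nG(w')-2\varphi\,\mathbb E\sum_{u\ge2}B_uB_{u-1}+O(1).\tag{7}$$

For the upper bound, suppose $w'\le w$. Take $\lambda=(\mu_1,\mu_1)$, and let $Q$ be the law of $Z-\Delta w'$. The log-likelihood ratio is
$$\tfrac{\Delta^2}2v^\top\Sigma^{-1}v-\Delta\,v^\top\Sigma^{-1}Z .$$
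The second term has mean zero, because $v_u$ is chosen before the innovation at time $u$. Since $G$ increases on $[0,1/2]$, equation (7) gives $I(\pi)\le\frac{\Delta^2}{2\sigma^2}(nG(w)+O(1))$. Apply this to many repetitions of $\pi$. Superadditivity then removes the $O(1)$.

For the lower bound, let $B$ be alternating with a uniform phase with probability $2w$, and zero otherwise. Then $\mathbb EB_u=w$ and $B_uB_{u-1}=0$. The Gaussian fact and (7) give, for fixed $n$,
$$I(\pi)=\frac{\Delta^2}{2\sigma^2}\big(nG(w)+O(1)\big)+o(\Delta^2).$$
Let $\Delta\to0$ and then $n\to\infty$. ∎

**Proof of Theorem 5.** Take $\mu=(1,0)$ and an integer $k$. The noise consists of iid frames of length $k^2+1$, shifted by a uniform phase. Each frame draws a uniform pattern $e\in\{\pm1\}^k$. Its first value is an integer encoding $e$. The rest consists of $k$ sub-blocks of length $k$, which given $e$ are independent $\mathcal N(0,\Sigma_e)$ with
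$$\Sigma_e^{-1}=(ee^\top+\mathrm{Id})/k^2 .$$
This noise is stationary and ergodic, and has finite moments of all orders.

*With feedback.* A design that knows $\mu$ recognizes the start of each frame, because Gaussian values are almost surely not integers. In each sub-block of a complete frame, it tosses a fair coin. On heads, it plays arm 2 exactly on the larger sign class of $e$. At all other steps it plays arm 1.

For every alternative, $V$ reveals the frames and their patterns. Each coin is then seen through Gaussian noise at Mahalanobis distance at least $1/2$. By Corollary 2, each sub-block contributes at least $J_0=J(1/2,1/2)>0$. Hence
$$C(1)\ge\frac{kJ_0}{k^2+1}.$$

*Without feedback.* Take a tied alternative, so that $d=1$. Since $B$ is independent of the phase and the patterns, conditioning on them can only increase $I(B;Z-B)$. Given them, the channel is a product over first values and sub-blocks. A first value contributes at most $\log2$. A sub-block, complete or truncated, contributes at most
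$$\frac{\mathbb E[(e^\top B)^2+|B|^2]}{2k^2}\le\frac1k .$$
So every open-loop design of length $n$ satisfies
$$I(\pi)\le\Big(\frac n{k^2+1}+2\Big)(1+\log2).$$

Now take a $\delta$-correct open-loop algorithm with $\mathbb E\tau<\infty$. Let $\pi$ consist of its first $n=\lceil2\mathbb E\tau\rceil$ scheduled arms. The variable $U$ of Section B.2 gives $I(\pi)\ge(\frac12-\delta)\log\frac1\delta-\log2$. Therefore
$$\liminf_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\ge\frac{k^2+1}{4(1+\log2)}\ge\frac{kJ_0}{7}\cdot\frac1{C(1)} .$$
It remains to choose $k\ge7\kappa/J_0$. ∎
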